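# Lifetime and Selection of Local Minima in Accelerated Gradient-Free Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Variance-reduced zeroth-order versions of exact diffusion, EXTRA and gradient tracking are known to reach stationary points of nonconvex costs. We ask how long they remain at a local minimum and which minimum they occupy in the long run. With learning rate μ and smoothing factor β ≪ μ, we prove that the momentum form of the GRACE estimator keeps the network at a minimum for $(\mu/\beta)^{(\theta+o(1))/\mu}$ iterations. The constant θ is given in closed form by the distribution of the sample Hessians at that one point. It does not depend on the depth or width of the well, the size of the gradient noise, or the network topology. Under a richness condition on the noise, the network spends almost all of its time at the minimum with the largest θ. For homogeneous isotropic noise this is the sharpest minimum, however high its cost. We also prove that rare large-batch steps, even exact ones, reduce the lifetime to at most its square root on the exponential scale.**

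## I. Introduction

A nonconvex learning problem usually has many local minima of different quality, and a small gradient does not tell them apart. It therefore matters which minima an algorithm retains and which it abandons. We study this question for $K$ agents that use function values to solve

$$\min_{w\in\mathbb R^d}J(w)=\frac1K\sum_{k=1}^KJ_k(w),\qquad J_k(w)=\mathbb E\,Q_k(w;\xi_k).\tag{1}$$

Finite sums correspond to $\xi_k$ uniform on a local dataset of size $N$.

Cai, Chen and Sayed [1] combine coordinate-wise zeroth-order (ZO) differences with the unified decentralized recursion of [2] and the GRACE estimator [3]. GRACE has a momentum branch, as in STORM [4], and a large-batch branch, as in PAGE [5]. The experiment in [1] runs these methods with constant parameters on a double-well loss. The guarantees in [1], like their first-order counterparts [6], [7], bound the average squared gradient and say nothing about movement between wells.

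For stochastic gradient descent (SGD), such movement is described by Freidlin–Wentzell theory [8], [9]. Lifetimes have the form $\exp(\Theta(1/\mu))$, with a constant obtained by integrating across the well. Escape has also been studied for decentralized SGD [10] and AdamW [11]. Under purely additive noise, the STORM error is an autoregressive process of variance $O(\beta)$. The physics of escape under colored noise [12] then suggests the much longer lifetime $\exp(\Theta(1/\beta))$. We show that this prediction generically fails once sample Hessians can have a negative eigenvalue.

The closest earlier results concern multiplicative noise. Products of random matrices produce power laws [13], [14] and polynomial exit times for affine recursions [15]. This mechanism explains heavy tails in SGD [16], [17], and related effects govern escape and stability when the SGD noise is small at the minimum [18], [19]. We borrow the mechanism from these works. Here it acts on the gradient estimate, and it dominates even though the sample gradients do not vanish at the minimum. To our knowledge, no sharp lifetime or selection law was known for recursive variance reduction, even for one agent with first-order samples.

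**Contributions.** (i) We determine the lifetime exponent of a local minimum for all three methods of [1], in every dimension. (ii) We identify the minimum selected in the long run. (iii) We show that the two branches of GRACE interact adversely: the more accurate branch makes escape much faster.

## II. Algorithm Description

**Notation.** Calligraphic letters stack local vectors, as in $\mathcal W_i=\mathrm{col}\{w_{k,i}\}$. Dropping the agent index denotes the network centroid, as in $w_i=\frac1K\sum_kw_{k,i}$. The communication matrix $W$ acts blockwise, and $\mathbb B(a,r)$ is an open ball.

### A. The decentralized recursion

The three methods of [1] can be written as

$$\mathcal W_{i+1}=2W\mathcal W_i-W'\mathcal W_{i-1}-\mu W''(\mathcal G_i-\mathcal G_{i-1}),\tag{2}$$

with $\mathcal W_{-1}=\mathcal W_0=\mathbb 1\otimes w_0$ and $\mathcal G_{-1}=0$. The pair $(W',W'')$ is $(W,W)$ for **ZO-ED**, $(W,I)$ for **ZO-EXTRA**, and $(W^2,W^2)$ for **ZO-ATC-GT**. In each case $w_{i+1}=w_i-\mu g_i$.

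### B. The ZO variance-reduced estimator

Let $q_{k,i}(w)$ be the vector with entries

$$\frac{Q_k(w+\delta e_j;\xi_{k,i})-Q_k(w-\delta e_j;\xi_{k,i})}{2\delta},\qquad j=1,\dots,d,$$

where samples are independent across agents and time. With probability $1-p$, every agent sets

$$g_{k,i}=q_{k,i}(w_{k,i})+(1-\beta)\big(g_{k,i-1}-q_{k,i}(w_{k,i-1})\big).\tag{3}$$

With probability $p$, decided by a shared coin, every agent instead averages $B$ new estimates at $w_{k,i}$. We call this step a *refresh*. The initial estimate averages $b_0$ samples. A fixed minibatch in (3) is covered by treating its average loss as one sample.

### C. The parameter regime

We fix the problem and the network and let $\mu\to0$, with

$$\gamma\triangleq\beta/\mu\to0,\qquad \beta\ge C_0\mu^2,\qquad 0<\delta\le\mu,\qquad \ell\triangleq\log(1/\gamma).\tag{4}$$

The constant $C_0\ge1$ is fixed in Lemma 2. This regime includes the scaling $\beta\propto\mu^2$ prescribed in [1].

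## III. Theoretical Analysis

### A. Assumptions

Define the network-averaged sample gradient and Hessian by

$$f(w)=\frac1K\sum_k\nabla Q_k(w;\xi_k),\qquad H(w)=\frac1K\sum_k\nabla^2Q_k(w;\xi_k).$$

We write $f_i,H_i$ when the samples are those of iteration $i$.

**Assumption 1 (Smoothness).** *Almost surely, $\nabla^2Q_k$ is $L$-Lipschitz, and $\|\nabla^2Q_k\|\le L$ and $\|\nabla Q_k-\nabla J_k\|\le\sigma$ everywhere.*

These bounds are stronger than the mean-square bounds of [1]. We need them because we estimate exponentially rare events.

**Assumption 2 (Landscape).** *$J$ is bounded below, $\liminf_{\|w\|\to\infty}\|\nabla J(w)\|>0$, and $\nabla^2J$ is nonsingular at every critical point.*

The set $\mathcal C$ of critical points is then finite and contains a global minimum.

**Assumption 3 (Nondegenerate noise).** *For $a\in\mathcal C$, there are no vectors $v\ne0$ and $x$ such that $v^\top(f(a)-H(a)x)=0$ almost surely.*

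In particular, the covariance of $f(a)$ is nonsingular.

**Assumption 4 (Combination matrix).** *$W$ is symmetric, doubly stochastic and primitive, and its eigenvalues exceed $-1/3$.*

The last assumption is needed only for Theorem 2 and Corollary 2.

**Assumption 5 (Rich curvature noise).** *We have $d\ge2$, and $\mathbb P(v^\top H(w)u>0)>0$ for all nonzero $u,v$ and all $w$ in the convex hull of $\mathcal C$.*

### B. Lifetime and selection

For $a\in\mathcal C$, define

$$\boxed{\ \theta(a)\triangleq\sup\Big\{t\ge0:\ \mathbb E\,e^{-t\,u^\top H(a)u}\le1\ \text{ for every unit vector }u\Big\}.\ }\tag{5}$$

This is the Lundberg exponent of ruin theory [20] for the sample curvature in its worst direction. It is positive at local minima and zero at the other critical points. It is infinite exactly when $H(a)\succeq0$ almost surely.

*1) Proof sketch:* Near $a$, the centroid estimate satisfies

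$$g_i\approx(I-\mu H_i(a))\,g_{i-1}+\beta f_i(a).$$

The multiplicative noise dominates once $\|g_i\|\gg\gamma$. From then on, a run of samples with negative curvature multiplies $\|g_i\|$ by $e$ with probability about $e^{-\theta(a)/\mu}$. Reaching a velocity of order one takes $\ell$ such multiplications. Crossing the rest of the landscape costs only a factor $e^{-O(1/\mu)}$, so it does not affect the leading exponent. The appendices make this argument precise and rule out a slow escape at small velocity.

*2) Main results:* Let $\tau_r$ be the first time that $w_i\notin\mathbb B(a,r)$.

**Theorem 1 (Lifetime).** *Let Assumptions 1–4 and (4) hold, with $p=0$. Start any of the three methods at a local minimum $a$, with $b_0\to\infty$. For every sufficiently small fixed $r>0$,*

$$\frac{\mu\log\tau_r}{\log(\mu/\beta)}\to\theta(a)\ \text{ in probability},\qquad \frac{\mu\log\mathbb E\tau_r}{\log(\mu/\beta)}\to\theta(a).\tag{6}$$

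*Proof.* See Appendix D. □

When $\beta\propto\mu^2$ and $\theta(a)<\infty$, the lifetime is $\mu^{-(\theta(a)+o(1))/\mu}$. This lies strictly between the SGD scale $e^{\Theta(1/\mu)}$ and the scale $e^{\Theta(1/\mu^2)}$ suggested by the variance of the estimator.

**Theorem 2 (Selection).** *Let Assumptions 1–5 and (4) hold, with $p=0$.*

*(a) If $J$ has several local minima, then, with the initialization of Theorem 1, (6) also holds for the first time that $w_i$ comes within a small fixed distance of another local minimum.*

*(b) Let $\mathcal C^\star$ be the set of maximizers of $\theta$. Fix $t>0$ larger than every value of $\theta$ on $\mathcal C\setminus\mathcal C^\star$, and let $T\ge(\mu/\beta)^{t/\mu}$. For any fixed $w_0$ and $r>0$, and any $b_0$,*

$$\frac1T\sum_{i=0}^{T-1}\mathbb P\big(\mathrm{dist}(w_i,\mathcal C^\star)>r\big)\to0.$$

*Proof.* See Appendix D. □

**Theorem 3 (Refreshes shorten the lifetime).** *In the setting of Theorem 1, suppose that $\theta(a)<\infty$. Replace $p=0$ by $\mu^\alpha\le p\le\mu^2$ for some fixed $\alpha\ge2$. Let $B\ge1/\beta$, or let the refresh use the full local dataset. Then, for every sufficiently small fixed $r>0$,*

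$$\limsup_{\mu\to0}\frac{\mu\log\mathbb E\tau_r}{\log(\mu/\beta)}\le\frac{\theta(a)}2.$$

*Proof.* See Appendix D. □

The momentum branch can displace the centroid by $\sqrt\gamma$ at negligible cost in the exponent, while its velocity stays small. A refresh turns this displacement into velocity, which skips half of the $\ell$ multiplications.

**Corollary 1 (Identical agents).** *If all agents have the same loss distribution, then $\theta(a)$ is $K$ times its single-agent value.*

*Proof.* The expectation in (5) equals $\big(\mathbb E\,e^{-(t/K)u^\top\nabla^2Q_1(a;\xi_1)u}\big)^K$. □

**Corollary 2 (The sharpest minimum is selected).** *In Theorem 2, suppose that the law of $u^\top(H(a)-\nabla^2J(a))u$ is the same for all unit $u$ and all $a\in\mathcal C$. Then $\mathcal C^\star$ consists of the local minima that maximize $\lambda_{\min}(\nabla^2J(a))$.*

*Proof.* Let $Y$ have this common law, which is centered and, by Assumption 5, nondegenerate. The function $t^{-1}\log\mathbb Ee^{-tY}$ increases strictly from zero. At a local minimum, $\theta(a)$ is finite by Assumption 5, and it is the point where this function equals $\lambda_{\min}(\nabla^2J(a))$. □

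## IV. An Illustrative Example

Let $d\ge2$, and let $J$ be any cost that satisfies Assumption 2 and has a bounded, Lipschitz Hessian. Give every agent the loss

$$Q_k(w;\xi)=J(w)+A\cos(\kappa\,y^\top w+\phi),$$

where $y$ is uniform on the unit sphere, $\phi$ is an independent uniform phase, and $A\kappa^2>2\sup_w\|\nabla^2J(w)\|$.

Assumption 1 is immediate. Assumption 3 holds because each agent contributes an independent nonconstant term. Assumption 5 follows from $\max_y|(y^\top u)(y^\top v)|\ge1/2$ for unit $u,v$. The hypothesis of Corollary 2 holds by symmetry.

The gradient noise is isotropic and has the same law at every point. Its magnitude is at most $A\kappa$, which can be made arbitrarily small with $A\kappa^2$ fixed. Nevertheless, all three methods settle at the minimum whose least curvature is largest. This can be the highest local minimum of $J$, even when the network starts at the global one.

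## V. Conclusion

Recursive variance reduction changes which minima a network retains. With the momentum estimator, the lifetime and the long-run selection are governed by the local quantity (5), and accurate refreshes remove at least half of the lifetime exponent. These results are asymptotic, and the barrier is dominated only by a logarithmic factor, so it may still matter at moderate learning rates. Theorem 3 is an upper bound only. The exact exponent for $p>0$ remains open.

## Appendix A: Reduction to the Centroid

Constants $c,C>0$ may depend on the problem, the network, $w_0$, and fixed exponents such as $t$. They do not depend on the algorithmic parameters, or on $r$ unless written $C_r$. All statements are for small $\mu$, and all $o(\cdot)$ terms are uniform over the states considered. By (4), $\mu\le\gamma=e^{-\ell}$. We write $\mathbb E_i$ for expectation given the samples and coins up to time $i$.

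On the orthogonal complement of the consensus subspace, (2) has characteristic polynomials $z^2-2\lambda z+\lambda$ or $(z-\lambda)^2$, with $-1/3<\lambda<1$. Their roots lie in the open unit disc, so the homogeneous recursion is a contraction in some norm. Let $\mu D_i$ be this norm of the non-consensus part of $(\mathcal W_{i+1},\mathcal W_i)$. Put

$$\bar q_k=\mathbb Eq_{k,i},\qquad s_{k,i}=g_{k,i}-\bar q_k(w_{k,i}),\qquad m_i=\|g_i\|+\gamma.$$

Entry $j$ of $q_{k,i}$ is an average of $\partial_jQ_k$ over a segment of length $2\delta$. Hence $q_{k,i}$ and its Jacobian are within $C\mu$ of $\nabla Q_k$ and $\nabla^2Q_k$. Also, $\tilde q_{k,i}=q_{k,i}-\bar q_k$ is bounded and Lipschitz, and $w_{k,i}-w_{k,i-1}=-\mu g_{i-1}+O(\mu D_{i-1})$. For some fixed $\rho<1$, every step therefore satisfies

$$\|g_i-\nabla J(w_i)-s_i\|\le C\mu(1+D_i),\tag{7}$$

$$D_i\le\rho D_{i-1}+C\mu\|g_{i-1}\|+C\|\mathcal S_i-\mathcal S_{i-1}\|.\tag{8}$$

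At a step without refresh, (3) gives

$$s_{k,i}=(1-\beta)s_{k,i-1}+\zeta_{k,i},\qquad \mathbb E_{i-1}\zeta_{k,i}=0,\qquad\|\zeta_{k,i}\|\le C\mu(m_{i-1}+D_{i-1}),\tag{9}$$

where $\zeta_{k,i}=\tilde q_{k,i}(w_{k,i})-(1-\beta)\tilde q_{k,i}(w_{k,i-1})$. After enlarging $\rho$ slightly, (8) becomes

$$D_i\le\rho D_{i-1}+C\mu m_{i-1}+C\beta\|\mathcal S_{i-1}\|.\tag{10}$$

If also $\|g_{i-1}\|\le1$, averaging (3) and expanding at any point $x$ gives

$$\begin{aligned}g_i&=g_{i-1}+\mu\big(\gamma f_i(x)-H_i(x)g_{i-1}+\varepsilon_i\big),\\ \|\varepsilon_i\|&\le C(\|w_{i-1}-x\|+\gamma)m_{i-1}+CD_{i-1}.\end{aligned}\tag{11}$$

Fix a ball $\mathcal R$ containing the unit neighborhood of $\mathcal C$. Call time $i$ *regular* if

$$w_i\in\mathcal R,\qquad\|g_i\|\le1,\qquad\|\mathcal S_i\|\le\frac1{\mu\ell},\qquad D_i\le\frac{m_i}{\sqrt\ell}.$$

**Lemma 1.** *Consider steps without refresh.*

*(a) If time $i-1$ is regular, then $D_i\le m_i/\sqrt\ell$, and*

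$$\|g_i-g_{i-1}\|\le C\mu m_{i-1},\qquad \|\mathcal S_i\|\le(1-\beta)\|\mathcal S_{i-1}\|+C\mu m_{i-1}.$$

*Moreover, $\|\varepsilon_i\|\le C(\|w_{i-1}-x\|+\ell^{-1/2})m_{i-1}$ in (11).*

*(b) Suppose that $\mathrm{dist}(w_i,\mathcal C)\le1/2$, $\|g_i\|\le1/2$ and $D_i+\|\mathcal S_i\|=O(1)$. Let $n_0=\lceil\mu^{-1/2}\rceil$. Then time $i+n_0$ is regular. Up to that time, $g$ changes by $O(\mu)+o(m_i)$, $w$ by $o(m_i)$, and $\mathcal S$ by $o(1)$.*

*Proof.* (a) The last three bounds follow from (9) and (11). By (10),

$$D_i\le\big(\rho\ell^{-1/2}+C\mu+C\ell^{-1}\big)m_{i-1},$$

and $m_i\ge(1-C\mu)m_{i-1}$. This gives the first bound.

(b) Let $M$ be the running maximum of $m$. As long as $w\in\mathcal R$, $\|g\|\le1$ and $\mathcal S$ has changed by at most one, (10) and (11) give

$$D_{i+j}\le C(\rho^j+\mu M),\qquad\|g_{i+j}-g_i\|\le C\mu(1+n_0M).$$

Since $\mu\le m_i$, we obtain $M\le Cm_i$. With (9), this gives the stated changes, so the three conditions persist. Finally, $m_{i+n_0}\ge\max\{\gamma,m_i/2-C\mu\}\ge cm_i$, which gives regularity. □

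By part (a), only the first three conditions of regularity need checking along a trajectory without refresh.

Let $\Psi_i=\|g_i\|^2+\|\mathcal S_i\|^2+D_i^2/\mu^2$. If $\Psi_i\le\gamma$, then (7) and Assumption 2 place $w_i$ within $C\sqrt\gamma$ of some $a\in\mathcal C$, and time $i$ is regular. We then say that the network *rests at* $a$. The next lemma is a version of the usual STORM potential argument [1], [4].

**Lemma 2.** *Let $C_0$ be large enough, and let $p=0$ or let $p,B$ be as in Theorem 3. Every bounded stopping time $\tau$ satisfies*

$$\mathbb E\,\#\{i<\tau:\Psi_i>\gamma\}\le C\gamma\,\mathbb E\tau+C\mu^{-3}.$$

*Proof.* A refresh produces an error with $\mathbb E\|\mathcal S\|^2\le C\beta\le C\gamma^2$, and $p\le\mu^2$. Smoothness and (7)–(9) therefore give

$$\begin{aligned}J(w_{i+1})&\le J(w_i)-\tfrac\mu4\|g_i\|^2+\mu\|\mathcal S_i\|^2+C\mu^3(1+D_i^2),\\ \mathbb E_i\|\mathcal S_{i+1}\|^2&\le(1-\beta)\|\mathcal S_i\|^2+C\mu^2(m_i^2+D_i^2),\\ \mathbb E_iD_{i+1}^2&\le\rho D_i^2+C\mu^2(m_i^2+D_i^2+\|\mathcal S_i\|^2),\end{aligned}$$

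with $C$ independent of $C_0$. Set

$$\Omega_i=J(w_i)-\inf J+\frac3\gamma\|\mathcal S_i\|^2+\frac{c'}\mu D_i^2.$$

Since $\mu/\gamma\le1/C_0$, taking $c'$ and $1/C_0$ small yields

$$\mathbb E_i\Omega_{i+1}\le\Omega_i-c\mu\Psi_i+C\mu\gamma^2.$$

Sum up to $\tau$, use $\Omega_0\le C/\mu$, and apply Markov's inequality. □

## Appendix B: Retention

Let $a$ be a local minimum and put $h=\lambda_{\min}(\nabla^2J(a))$. At a regular time, (11) gives

$$\begin{aligned}\|g_{i+1}\|^2\le{}&\|g_i\|^2-2\mu g_i^\top H_{i+1}(a)g_i+2\mu\gamma g_i^\top f_{i+1}(a)\\&+C\mu(\|w_i-a\|+\ell^{-1/2})m_i^2.\end{aligned}\tag{12}$$

Choose $r_1$ small, and less than half the distance between any two critical points. Let $\Phi_i=\|g_i\|^2+\|s_i\|^2+\mu\|\mathcal S_i\|^2$. For $p=0$, at regular times with $w_i\in\mathbb B(a,r_1)$, relations (7), (9) and (12) imply

$$\|w_i-a\|\le C(\|g_i\|+\|s_i\|+\mu),\tag{13}$$

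$$\mathbb E_i\|g_{i+1}\|^2\le(1-h\mu)\|g_i\|^2+C\mu\gamma^2,\qquad \mathbb E_i\Phi_{i+1}\le(1-\beta)\Phi_i+C_1\beta\gamma.\tag{14}$$

**Lemma 3.** *Let $p=0$, and fix $0<t<\theta(a)$ and $0<r\le r_1$. From a regular time $i$ with $w_i\in\mathbb B(a,r)$, the probability of leaving this ball within $e^{t\ell/\mu}$ steps is at most $C\Phi_i/r^2+o(1)$.*

*Proof. Step 1: settling.* While $\Phi<cr^2$, regularity persists and (13) keeps $w$ in $\mathbb B(a,r/2)$. By (14), $\Phi$ is a supermartingale until it leaves $(C_1\gamma,cr^2)$. It leaves upward with probability at most $C\Phi_i/r^2$. It thus suffices to start from $\Phi\le C_1\gamma$.

Let $\tau$ be the number of further steps until $\|g\|>\ell^{-4}$ or $\|s\|>\ell^{-1}$. Before $\tau$, (13) gives $\|w-a\|\le C/\ell$. Regularity persists by Lemma 1(a), because $C\mu m\le\gamma/\ell=\beta/(\mu\ell)$.

*Step 2: two potentials.* Let $\Lambda_u(x)=\log\mathbb Ee^{-xu^\top H(a)u}$. This function is convex and is nonpositive on $[0,\theta(a))$. By Hoeffding's lemma, it is at most $-hx+L^2x^2/2$. Fix $t<t_1<t_2<\theta(a)$. Convexity then gives

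$$\Lambda_u(yt_2)\le-cy\qquad\text{for all unit }u\text{ and }y\in[0,1].\tag{15}$$

We use

$$U_i=\frac{t_1}2\log\Big(1+\frac{\|g_i\|^2}{\epsilon^2}\Big)+\eta\|s_i\|^2,\qquad(\epsilon,\eta)=(\gamma,0)\ \text{ or }\ (\sqrt\gamma,\ell^4).$$

The first choice controls the velocity, and the second excludes a slow escape.

Before $\tau$, put $R^2=\|g_i\|^2+\epsilon^2\le2\ell^{-8}$, $y=\|g_i\|^2/R^2$ and $u=g_i/\|g_i\|$, with $u$ arbitrary if $g_i=0$. Concavity of the logarithm, (9) and (12) give

$$\begin{aligned}\frac{U_{i+1}-U_i}\mu\le{}&-t_1y\,u^\top H_{i+1}(a)u+Z-\eta\gamma\|s_i\|^2\\&+\frac{C\gamma\|g_i\|+C\ell^{-1/2}m_i^2}{R^2}+C\eta\mu m_i^2.\end{aligned}$$

Here $Z=2\eta(1-\beta)s_i^\top\zeta_{i+1}/\mu$ is conditionally centered, and $|Z|\le C\ell^3m_i$.

Apply Hölder's inequality with exponent $t_2/t_1$, then (15) and Hoeffding's lemma. The first two terms contribute at most $-cy+C\ell^6m_i^2$ to the logarithm of the exponential moment. Both $\ell^6m_i^2$ and $\eta\mu m_i^2$ are at most $2\ell^{-2}m_i^2/R^2$. Young's inequality now yields

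$$\log\mathbb E_i\,e^{(U_{i+1}-U_i)/\mu}\le\frac{-c\|g_i\|^2+C\gamma^2}{R^2}-\eta\gamma\|s_i\|^2.$$

The right side is always at most $C$. It is positive only if $\|g_i\|\le C\gamma$ and $\eta\|s_i\|^2\le C$, in which case $U_i\le C$.

*Step 3: stopping.* Let $V_i$ be the sum of $e^{U_i/\mu}$ over the two choices. Step 2 shows that $\mathbb E_iV_{i+1}\le V_i+e^{C/\mu}$ before $\tau$. Initially, $V\le e^{(t_1\ell/2+C)/\mu}$. At $\tau$, either the first potential exceeds $t_1(\ell-4\log\ell)$ or the second exceeds $\ell^2$. Optional stopping gives

$$\mathbb P(\tau\le n)\le\big(e^{(t_1\ell/2+C)/\mu}+ne^{C/\mu}\big)\,e^{-t_1(\ell-4\log\ell)/\mu}.$$

This tends to zero for $n=\lceil e^{t\ell/\mu}\rceil$. □

## Appendix C: Amplification

Fix $a\in\mathcal C$ with $\theta=\theta(a)<\infty$. We first construct a sampling law under which $a$ is unstable.

If $a$ is a local minimum, compactness provides a unit $u$ with $\Lambda_u(\theta)=0$. Then $\Lambda_u'(\theta)>0$, since $\Lambda_u$ is convex and $\Lambda_u'(0)<0$. Otherwise $\theta=0$, and we take $u$ with $u^\top\nabla^2J(a)u<0$.

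In both cases, $e^{-\theta u^\top H(a)u}$ is the density of a law $\tilde{\mathbb P}$ for one round of samples, and $\chi\triangleq-u^\top\tilde{\mathbb E}H(a)u>0$. The matrix $-\tilde{\mathbb E}H(a)$ is symmetric, so its largest eigenvalue satisfies $\nu\ge\chi$. Let $v$ be a corresponding unit eigenvector, and put

$$X_i=\begin{bmatrix}g_i\\\gamma\end{bmatrix},\qquad A_i=\begin{bmatrix}-H_i(a)&f_i(a)\\0&0\end{bmatrix},\qquad\tilde A=\tilde{\mathbb E}A_i.$$

Equation (11) reads $X_i=(I+\mu A_i)X_{i-1}+\mu\,\mathrm{col}\{\varepsilon_i,0\}$.

The eigenvalues of $\tilde A$ are real, and the largest one, $\nu$, is semisimple. Let $\Pi$ be its spectral projector. The unit vector $z\propto\mathrm{col}\{v,\,v^\top\tilde{\mathbb E}f(a)/\nu\}$ is a left eigenvector for $\nu$, so $\|\Pi X\|\ge|z^\top X|$.

For fixed $c_0\in(0,1/2]$, call a regular time a *$c_0$-seed* if

$$\|w_i-a\|+m_i\le\ell^{-1/2},\qquad\|\mathcal S_i\|\le1,\qquad|z^\top X_i|\ge c_0\|X_i\|.$$

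**Lemma 4.** *For each $c_0$ there is $r_2>0$ with the following property. Fix $r\in(0,r_2]$, start from a $c_0$-seed $i$, and run without refresh. With probability at least*

$$\exp\Big(-\frac{\theta\log(1/m_i)+o(\ell)}\mu\Big),$$

*there is a regular time $j\le i+C\ell/\mu$ at which $\|g_j\|=r+o(1)$, $\|w_j-a\|\le Cr$ and $\|\mathcal S_j\|\le C$.*

*Proof.* Choose $T_0$ such that $e^{\nu T_0}\ge4$ and $\|e^{-\nu T_0}e^{T_0\tilde A}-\Pi\|\le c_0/2$. Divide time into blocks of $n=\lceil T_0/\mu\rceil$ steps. Call a block *good* if all partial sums of $\mu(A_j-\tilde A)$ within it have norm at most $\mu^{1/3}$.

By Kolmogorov's inequality, a block is good with $\tilde{\mathbb P}$-probability $1-o(1)$. On a good block, $\log(d\tilde{\mathbb P}/d\mathbb P)\le\theta(\chi n+\mu^{-2/3})$. Since $\chi\le\nu$,

$$\mathbb P(\text{a block is good})\ge e^{-(\theta\nu T_0+o(1))/\mu}.\tag{16}$$

Consider a good block of regular times that takes $X$ to $X'$. Let $\omega$ be the maximum of $\|w-a\|+\ell^{-1/2}$ over it. By Lemma 1(a), $m$ varies by a bounded factor in the block, and each increment of $X$ is $O(\mu\|X\|)$. Summation by parts bounds the partial sums of $\mu(A_j-\tilde A)X_{j-1}$ by $C\mu^{1/3}\|X\|$. Gronwall's inequality then gives

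$$\|X'-e^{T_0\tilde A}X\|\le C\omega\|X\|.$$

If $\|\Pi X\|\ge c_0\|X\|$ and $\omega$ is below a small constant, it follows that

$$\|\Pi X'\|\ge(1-C\omega)e^{\nu T_0}\|\Pi X\|\ge2\|\Pi X\|,\qquad\|X'-\Pi X'\|\le\|\Pi X'\|.\tag{17}$$

In particular, $\|\Pi X'\|\ge c_0\|X'\|$, so the argument can be repeated.

Along consecutive good blocks, geometric growth bounds the accumulated sum $\sum\mu m_j$ by a constant times the current $m$. Hence $\omega\le C(m+\ell^{-1/2})$ and $\|\mathcal S\|\le1+Cm$. For small $r_2$, induction shows that regularity and (17) persist until $\|g\|$ first reaches $r$.

By doubling, this takes $O(\ell)$ blocks, so the values of $\omega$ sum to $O(\sqrt\ell)$. The first inequality in (17) then bounds the number of blocks by

$$\frac{\log(1/m_i)+O(\sqrt\ell)}{\nu T_0}.$$

Different blocks are independent, and (16) completes the proof. □

**Lemma 5.** *Let $p=0$, and suppose that $a$ is a local minimum or that Assumption 5 holds. There is $c_0>0$ such that, from rest at $a$, a $c_0$-seed occurs within $C\ell/\mu$ steps with probability at least $e^{-C/\mu}$.*

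*Proof.* If $a$ is a local minimum, first run for $\lceil\ell/(h\mu)\rceil$ steps, stopping if $\Phi\ge\sqrt\gamma$. By (14), stopping has probability $O(\sqrt\gamma)$, and the final value of $\|g\|^2$ has expectation $O(\gamma^2)$ on the complementary event. With probability at least $1/2$, we thus reach a regular time with $\|g\|\le C\gamma$. By (13) and Lemma 1(a), $\|w-a\|+\|\mathcal S\|\le C\ell\gamma^{1/4}$ at that time. For other critical points, skip this stage.

Let $X$ be the current vector, and write $Y=X/\|X\|=\mathrm{col}\{y,y_0\}$. The variable $z^\top A_jY$ is a positive multiple of $v^\top(y_0f_j(a)-H_j(a)y)$. It is not almost surely zero: use Assumption 3 if $y_0\ne0$, and Assumption 5 if $y_0=0$. At a local minimum we have arranged $y_0\ge c$, so Assumption 5 is not needed there.

By compactness and boundedness, there is $c_1>0$ independent of $Y$ such that $\mathbb P(\pm z^\top A_jY\ge c_1)\ge c_1$ for one choice of sign. Require this event, with $Y$ fixed, for $\lceil c_2/\mu\rceil$ consecutive steps.

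During these steps the state vector stays within $Cc_2\|X\|$ of $X$. For small $c_2$, each step therefore changes its inner product with $z$ by at least $\mu c_1\|X\|/2$, always in the same direction. The total change is at least $c_1c_2\|X\|/2$, so either the first or the last time is a seed. □

## Appendix D: Proofs of the Theorems

We use one counting bound repeatedly. Suppose that, from every rest time before a stopping time $\tau$, the probability that $\tau$ occurs within $n$ steps is at least $P_\star$. Since $\sum_i\mathbb P(i<\tau\le i+n)\le n$, the expected number of rest times before $\tau$ is at most $n/P_\star$. Applying Lemma 2 to $\tau\wedge T$ and letting $T\to\infty$ gives

$$\mathbb E\tau\le2n/P_\star+C\mu^{-3}.\tag{18}$$

### Proof of Theorem 1

Since $b_0\to\infty$, both $g_0$ and $\mathcal S_0$ tend to zero in probability, and $D_0=O(1)$. By Lemma 1(b), time $n_0$ is regular with probability tending to one, and $\Phi_{n_0}\to0$ in probability. Lemma 3 gives both lower bounds in (6), including the case $\theta(a)=\infty$.

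Now let $\theta(a)<\infty$. From rest at $a$, Lemmas 5 and 4 produce $\|g\|=r_2+o(1)$ with probability at least $P_\star=e^{-(\theta(a)+o(1))\ell/\mu}$. By Lemma 1(a), $g$ changes by at most $r_2/2$ during the next $c/\mu$ steps. The centroid therefore moves by at least $cr_2/3$, which forces an exit from $\mathbb B(a,r)$ when $r$ is small.

Every rest time before $\tau_r$ is a rest at $a$. Thus (18), with $n=O(\ell/\mu)$, bounds $\mathbb E\tau_r$. Markov's inequality gives the upper bound in probability. □

### Proof of Theorem 2

All values of $\theta$ are finite by Assumption 5. We first show how the network travels from rest at any $a\in\mathcal C$ to any local minimum $a'\ne a$. Apply Lemmas 5 and 4 with a small fixed $r$.

By compactness, there is $c_3>0$ such that $\mathbb P(u_2^\top H(w)u_1\ge c_3)\ge c_3$ for all unit $u_1,u_2$ and all $w$ within $c_3$ of the convex hull of $\mathcal C$.

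Consider a target velocity $y$ with $\|y\|=r$ and $\|g_i-y\|\le r/2$. At each step require the event above, with $w=w_i$ and with $u_1,u_2$ the directions of $g_i$ and $g_i-y$. If $g_i=y$, take any $u_2$. By (11) with $x=w_i$,

$$\|g_{i+1}-y\|^2\le\|g_i-y\|^2-c_3r\mu\|g_i-y\|+o(\mu).$$

While $\|g_i-y\|\ge r^2/2$, this distance decreases by at least $c_3r\mu/3$ per step. It falls below $r^2$ within $C/\mu$ steps and stays there as long as we continue.

Since $d\ge2$, a bounded number of targets, spaced at most $r/4$ apart on the sphere of radius $r$, leads to $y=r(a-a')/\|a-a'\|$. The centroid moves by at most $Cr$ during this turn. Hold the last target for $\lfloor\|a-a'\|/(\mu r)\rfloor$ steps. The centroid stays within $Cr$ of the segment $[a,a']$ and ends within $Cr$ of $a'$.

Throughout, $\sum\mu m_i\le C$, so $\|\mathcal S\|\le C$ and regularity persists. By (7), the final state has $\Phi\le Cr^2$. The steering has probability at least $e^{-C_r/\mu}$. The whole transfer thus takes $n=O(\ell/\mu)$ steps and has probability at least

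$$P_a=e^{-(\theta(a)+o(1))\ell/\mu}.$$

(a) Before another minimum is approached, the network can rest only at the initial minimum or at critical points with $\theta=0$. The transfer, with $r$ small, and (18) give the upper bounds. Theorem 1 gives the lower bounds.

(b) Choose $a'\in\mathcal C^\star$, which is a local minimum. Decreasing $t$ if necessary, assume that $t<\theta(a')$, and put $T_\star=\lfloor e^{t\ell/\mu}\rfloor$. Take $r$ so small that, by Lemma 3, a transfer is followed with probability at least $1/2$ by a stay of $T_\star$ steps in $\mathbb B(a',r_1)$.

Fix $a\in\mathcal C\setminus\mathcal C^\star$. Let $E_i$ be the event that the network rests at $a$ at time $i$ and begins such a stay within $n$ steps. If $E_i$ and $E_j$ both occur with $i<j$, then $j-i<n$ or $j-i>T_\star$. Hence at most $n$ of these events occur among any $T_\star$ consecutive indices. For $T\ge T_\star$,

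$$\frac1T\sum_{i<T}\mathbb P(\text{rest at }a\text{ at time }i)\le\frac2{TP_a}\sum_{i<T}\mathbb P(E_i)\le\frac{4n}{P_aT_\star}\to0,$$

because $t>\theta(a)$. By Lemma 2, the expected fraction of times not at rest also tends to zero. At all remaining times, $w_i$ is within $C\sqrt\gamma$ of $\mathcal C^\star$. □

### Proof of Theorem 3

Start from rest at $a$, and let $v$ be as in Appendix C. We construct a seed with $m\asymp\sqrt\gamma$.

*Step 1: slow displacement.* Require no refresh for $n_1=\lceil\sqrt\ell/\beta\rceil$ steps. This has probability at least $e^{-C\sqrt\ell}$.

Let $\Sigma$ be the covariance of $f(a)$. Let $\mathbb P'$ give each round of samples the density $1+\sqrt\gamma\,v^\top\Sigma^{-1}f(a)$. Then

$$\mathbb E'f(a)=\sqrt\gamma\,v,\qquad\mathbb E'H(a)=\nabla^2J(a)+O(\sqrt\gamma).$$

Stop if $\|g\|^2+\|\mathcal S\|^2\ge\sqrt\gamma$. Before stopping, times are regular and $\|w-a\|\le C\gamma^{1/4}$. The definition of $\zeta$ gives

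$$\zeta_{i+1}=\beta f_{i+1}(a)+O(\beta\ell^{-1/2}+\mu\|g_i\|).$$

Since the innovations are centered under $\mathbb P$,

$$\|\mathbb E_i'\zeta_{i+1}-\beta\sqrt\gamma\,v\|\le C\sqrt\gamma\,(\beta\ell^{-1/2}+\mu\|g_i\|),\qquad\|\mathbb E_i'\zeta_{k,i+1}\|\le C\sqrt\gamma\,\mu m_i.$$

Now use (9), (12) and the inequality $\|(1-\beta)x+y\|^2\le(1-\beta)\|x\|^2+\|y\|^2/\beta$. We obtain

$$\begin{aligned}\mathbb E_i'\|g_{i+1}\|^2&\le(1-h\mu)\|g_i\|^2+C\beta\gamma\ell^{-1/2},\\ \mathbb E_i'\|s_{i+1}-\sqrt\gamma v\|^2&\le(1-\beta)\|s_i-\sqrt\gamma v\|^2+C\mu\|g_i\|^2+C\beta\gamma/\ell,\\ \mathbb E_i'\|\mathcal S_{i+1}\|^2&\le\|\mathcal S_i\|^2+C\mu\|g_i\|^2+C\beta\gamma.\end{aligned}$$

For a large constant $C_2$, the quantity $\|\mathcal S\|^2+C_2\|g\|^2$ grows in mean by at most $C\beta\gamma$ per step. Stopping therefore has $\mathbb P'$-probability $O(\sqrt{\gamma\ell})$.

Likewise, $\|s-\sqrt\gamma v\|^2+C_2\|g\|^2$ contracts in mean by the factor $1-\beta$, up to an additive $C\beta\gamma\ell^{-1/2}$. On the event of not stopping, its final expectation is $o(\gamma)$.

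Thus there is an event $E$ with $\mathbb P'(E)\ge1/2$ on which $g=o(\sqrt\gamma)$ and $s=\sqrt\gamma v+o(\sqrt\gamma)$. By (7), $\nabla J(w)=-\sqrt\gamma v+o(\sqrt\gamma)$ on $E$. The Cauchy–Schwarz inequality gives

$$\mathbb P(E)\ge\tfrac14(1+C\gamma)^{-n_1}=e^{-o(\ell/\mu)}.$$

*Step 2: one refresh.* Require a refresh whose error satisfies $\|\mathcal S\|\le C\sqrt\beta=o(\sqrt\gamma)$. This has probability at least $p/2=e^{-o(\ell/\mu)}$. By (8) and (7), the new state has $D=O(1)$ and

$$g=-\sqrt\gamma\,v+o(\sqrt\gamma).$$

By Lemma 1(b), after $n_0$ steps without refresh this relation still holds and the time is regular. It is a $c_0$-seed for a fixed $c_0$, with $\log(1/m)=\ell/2+O(1)$.

*Step 3: amplification.* With probability tending to one, no refresh occurs in the $O(\ell/\mu)$ steps following the refresh of Step 2. Lemma 4 and the exit argument of Theorem 1 then apply. Altogether, an exit occurs within $O(\mu^{-3})$ steps with probability at least $e^{-(\theta(a)/2+o(1))\ell/\mu}$. The claim follows from (18). □
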